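# How Long Large Clusters Survive Random Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster pruning picks $k$ of $n$ data points in $\mathbb R^d$ at random and attaches every point to the nearest one. Chierichetti et al. stated that, for $k=\sqrt n$ and $d=\Theta(\log n)$, large clusters can survive $\log n$ repetitions of this step. We determine how far this can be pushed, for the two natural ways of repeating it.

(1) Suppose that the large clusters are pooled and clustered again with $k=\lceil\sqrt n\rceil$, for any size threshold between $2\sqrt n$ and $n^{2/3}$. Then the worst case is $\Theta(\sqrt n)$ rounds, already in dimension $O(\log n)$, and a cluster of linear size can last that long.

(2) Suppose instead that each cluster of more than $k$ points is split separately. Then the worst-case expected number of levels is $\min\{d^2,n/k\}$ up to factors polylogarithmic in $n$, for every dimension and every fanout $2\le k<n$. For $k=\lceil\sqrt n\rceil$ and $d=\lceil130\ln n\rceil$, it lies between $\log^{3-o(1)}n$ and $O(\log^{3.5}n)$.

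**Keywords:** Clustering, Nearest Neighbor, Voronoi Tree, Lower Bound

## 1. INTRODUCTION

Let $S$ be a set of $n$ points in Euclidean space $\mathbb R^d$. A cluster pruning index [1] partitions $S$ around randomly chosen *representatives* and answers a query by scanning a few of the parts. This saves time only if the parts are small.

In constant dimension they are small with high probability, but in dimension $\Theta(\log n)$ they need not be [1]. The obvious remedy is to cluster the oversized parts again. Theorem 2.2 of [1], stated there without proof, says that $\log n$ repetitions may not be enough. A remark adds that clusters of size $n^{3/4-\epsilon}$ can remain. We ask how many repetitions are really needed.

### 1.1 The two procedures

A *$k$-step* on a set $C\subseteq S$ chooses a uniformly random $k$-subset of $C$ as representatives and attaches each point of $C$ to the nearest one. Ties are broken by a fixed order on $S$.

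**Iterated clustering** is the procedure of Theorem 2.2 of [1]. Let $k=\lceil\sqrt n\rceil$ and fix a threshold $\theta$. Each round performs one $k$-step on all remaining points and deletes the clusters of size at most $\theta$. If fewer than $k$ points remain, they are all deleted.

**Recursive clustering** is the top-down scheme described in the text of [1, §1.2], continued while large clusters remain. The root is $S$, and every cluster of more than $k$ points is split by its own $k$-step. Here the fanout $k\ge2$ is arbitrary.

### 1.2 Framework and metrics

We count rounds for the first procedure and the height of the tree for the second. Let $\mathcal H(n,k,d)$ be the largest expected height over all $n$-point sets in $\mathbb R^d$. A child has at least $k-1$ fewer points than its parent, so $\mathcal H(n,k,d)\le 2n/k$.

Our results concern cluster sizes, not retrieval quality. They hold whether queries are later routed by representatives, centroids or medoids.

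### 1.3 Results

**Iteration.** Theorem 2.3 replaces the $\log n$ rounds of [1] by $\Omega(\sqrt n)$ rounds, and the size $n^{3/4-\epsilon}$ by $\Omega(n)$, still in dimension $O(\log n)$. Both orders are optimal for $2\sqrt n\le\theta\le n^{2/3}$.

**Recursion.** Theorems 2.5 and 2.6 give $\mathcal H(n,k,d)=\min\{d^2,n/k\}$ up to factors polylogarithmic in $n$ (Corollary 2.10). They are sharper in two cases of particular interest, where $d_0$ is an absolute constant.

| Parameters | Lower bound on $\mathcal H$ | Upper bound on $\mathcal H$ |
|---|---|---|
| $k=\lceil\sqrt n\rceil$, $d=\lceil130\ln n\rceil$ | $\Omega(\log^3n/(\log\log n)^4)$ | $O(\log^{3.5}n)$ |
| $k=2$, $d_0\le d\le n^{1/3}$ | $\Omega(d^2\log n/\log^3d)$ | $O(d^2\log n)$ |

In the first row, with probability $0.99$, a cluster of $n^{0.99}$ points survives for the stated number of levels.

Thus, in the setting of [1], pooling the large clusters takes polynomially many rounds in the worst case, while keeping them apart takes polylogarithmically many. Moreover, as long as $k\le n/d^2$, raising the fanout from $2$ to $k$ lowers the worst-case height by at most a polylogarithmic factor.

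Where Theorem 2.5 applies and $kd^2\le n^{0.9}$, our bounds differ by a factor $O(\sqrt{\log k}\,\log^4d)$. We do not close this gap.

### 1.4 Related prior work

Theorem 2.1 of [1] places a few points at the center of a code, where they attract all the codewords. Our shadow construction develops this idea. Har-Peled et al. [2] obtain balanced Voronoi partitions, with constants at least exponential in $d$.

Recursive Voronoi partitions go back to Uhlmann [3] and Brin [4]. For $k=2$ our tree is the comparison tree of Haghiri et al. [5]. They bound its height by $O(\tilde c^{\,2}\log n)$, where $\tilde c$ is a strong expansion rate of the data. This rate can be of order $n$ even on a line.

The closest work is by Conroy et al. [6], who study the *best* choice of centers. They show that some two data points split off an $\Omega(1/d)$ fraction of any set, which gives binary trees of height $O(d\log n)$. They also give sets on which exponentially many centers are needed to bring every cell down to $n/4$ points. Our lower bound shows that random pairs can be worse than the best pairs by a factor $\Omega(d/\log^3d)$.

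Two ingredients of our upper bound have close precedents in [6]:

- They prove that "self-approaching sequences" have length at most $8d$. Our Lemma 2.7 is a variant with a weaker hypothesis.
- They extract such sequences by sampling and deletion, as we do in Lemma 2.9.

For $k=2$ the upper bound needs little more than these ideas. For large $k$ no single step need be balanced, so we must assemble the sequence from many levels of the tree. Our lower bound also uses orthogonal layers of increasing radius, which generalize their example of rescaled basis vectors.

## 2. THEORETICAL ANALYSIS

Section 2.1 gives a construction that wastes almost all the representatives. Sections 2.2 and 2.3 use it for the two lower bounds, and Section 2.4 proves the upper bound.

### 2.1 Hubs and shadows

**LEMMA 2.1.** *For $N\ge2$ there are $N$ unit vectors in dimension $\lceil64\ln N\rceil$ with pairwise inner products at most $1/4$.*

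PROOF. This is standard. Take independent normalized random sign vectors. By Hoeffding's inequality, a given pair fails with probability at most $N^{-2}$. □

Let $H$ be a finite set of at least two points, called *hubs*, and put $\Gamma=2\operatorname{diam}H$. Add $\lceil64\ln n\rceil$ coordinates and identify the hub $x$ with $(x,0)$. A *shadow* with *base* $x$ is a point $(x,\Gamma u)$, where $u$ is one of $n$ vectors from Lemma 2.1. Different shadows use different vectors $u$. A hub is its own base.

**LEMMA 2.2.** *Consider a step on a set of hubs and shadows in which some hub is a representative. Every shadow representative forms a singleton cluster. Every other point joins the hub representative nearest to its base.*

PROOF. A hub is within $\Gamma/2$ of every hub and at least $\Gamma$ from every shadow. A shadow with base $x$ has squared distance $|x-y|^2+\Gamma^2\le\frac54\Gamma^2$ from the hub $y$. Its squared distance from any other shadow is at least $\frac32\Gamma^2$. □

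### 2.2 Iterated clustering

Each round has at most $n/\theta$ large clusters, so it deletes at least $k-n/\theta$ points. For $\theta\ge2\sqrt n$ the procedure therefore ends within $2\sqrt n+1$ rounds on every input. This trivial bound has the right order.

**THEOREM 2.3.** *Fix $\epsilon\in(0,1)$ and let $1\le\theta\le n^{2/3}$. There is a set of $n$ points in dimension $O(\log n)$ on which, with probability $1-o(1)$, every round $t\le(1-\epsilon)\sqrt n$ of iterated clustering produces a cluster of at least $n-t\sqrt n-O(n/\log n)$ points.*

PROOF. Let $h=\lceil\sqrt n\ln^2n\rceil$ and $s=\lfloor\sqrt n/\ln^3n\rfloor$. The hubs are the points $1,\dots,h$ of a line. Give each hub $s$ shadows, and give hub $1$ a further $n-h(s+1)$ shadows.

Call a round *regular* if some hub is a representative and every hub representative gets more than $\theta$ points. By Lemma 2.2, a regular round deletes only the shadow representatives. If rounds $1,\dots,t$ are regular, the leftmost hub representative in round $t$ gets at least $n-h(s+1)-tk$ points. So it suffices to show that all the rounds in question are regular.

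Stop the process after the first irregular round or after $\lfloor(1-\epsilon)\sqrt n\rfloor$ rounds. For large $n$, every round performed starts with all the hubs and with at least $\epsilon n/2$ points. Put $p=4/(\epsilon\sqrt n)$. Given the past, any $y$ specified points are all chosen in a round with probability at most $p^y$.

First we show that every hub keeps many shadows. Divide the rounds into $J=O(1/\epsilon)$ periods of at most $\tau=\lfloor1/(12p)\rfloor$ rounds. Suppose a hub starts a period with $x$ shadows. The probability that at least $y=\lceil x/2\rceil$ of them are chosen during the period is at most
$$\binom{x\tau}{y}p^y\le(e/6)^y.$$
By a union bound, with probability $1-o(1)$ every hub starts every round with at least $2^{-J}s$ shadows.

Consider a round that starts in this way, and put
$$v=\lceil2^J(\theta+k)/s\rceil=O(n^{1/6}\ln^3n).$$
A cluster with more than $v$ hubs has more than $\theta$ points. A hub representative that gets at most $v$ hubs must have, on each side and within distance $2v$, either another hub representative or an endpoint of $\{1,\dots,h\}$. In that case three representatives lie in an interval of length $4v$, or two lie within $4v$ of an endpoint. The round is therefore irregular with probability at most
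$$(1-h/n)^k+h(4v)^2p^3+2(4v+1)^2p^2\le n^{-2/3+o(1)}.$$
Summing over at most $\sqrt n$ rounds completes the proof. □

### 2.3 Recursive clustering: the lower bound

We first build a set of hubs that resists steps with few representatives. We then add shadows, so that only a few representatives are hubs however large $k$ is.

Let $M\ge2$ and $R\ge1$ be integers, let $Q=M^2$, and let $h\ge(Q+1)^R$. Put
$$\mu=\lfloor h/(Q+1)^R\rfloor,\qquad \mu_r=(Q+1)^{R-r}\mu\quad(0\le r\le R).$$
Take orthogonal subspaces $W_1,\dots,W_M$, each of dimension $\lceil64\ln M\rceil$. In each of them fix $M$ unit vectors as in Lemma 2.1. The set $H=G_0\cup\dots\cup G_{R+1}$ consists of $h$ points with distinct norms:

1. $G_0$ consists of $h-\mu_0$ arbitrary nonzero points and serves as padding.
2. For $1\le r\le R$, the set $G_r$ has $M$ *layers*, and layer $i$ has *scale* $a=4^i\delta_r$. For each of the $M$ unit vectors $u\in W_i$, this layer contains an *atom* of $\mu_r$ points $\rho u$ with $\rho\in[a,3a/2]$.
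3. $G_{R+1}$ consists of $\mu$ points, one of which is the origin.

Write $I_r=G_{r+1}\cup\dots\cup G_{R+1}$, so that $|I_r|=\mu_r$. Let $\Delta_r$ be the least gap between two elements of $\{0\}\cup\{|x|:x\in H\setminus I_r\}$. Choose $\delta_1,\dots,\delta_R$ and then $G_{R+1}$ successively so small that, for each $r$, all points of $I_r$ have norm below $\Delta_r/3$. The triangle inequality gives:

$(*)$ A point of $I_r$ is nearer to every point of $I_r$ than to any point outside it. Of two points outside $I_r$, it is nearer to the one of smaller norm.

A *$\kappa$-process* starts from $D_0=H$. In round $t$, a number $1\le j_t\le\min\{\kappa,|D_{t-1}|\}$ is selected by any rule, possibly randomized and depending on the past. A $j_t$-step is then performed on $D_{t-1}$, and $D_t$ is the cluster of the origin.

**LEMMA 2.4.** *Let $\epsilon\in(0,1)$, $T=\lfloor\epsilon Q/(32\kappa)\rfloor$ and $L=\lfloor RT/2\rfloor$. In any $\kappa$-process, $|D_L|\ge Q\mu/2$ with probability at least $1-3\epsilon/4$.*

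PROOF. Call a round *$r$-active* if it has a representative in $I_{r-1}$. By $(*)$, points of $I_{r-1}$ can leave the cluster of the origin only in $r$-active rounds.

For $1\le r\le R$, *phase $r$* consists of the first $T$ rounds that are $r$-active. It *fails* if one of them has a representative in $I_r$, or if together they remove more than half of $G_r$. We stop the phase as soon as it fails.

Consider a round of phase $r$, and condition on the past and on the number $j\le\kappa$ of representatives in $I_{r-1}$. These form a uniform $j$-subset of the $N\ge Q\mu_r/2$ remaining points of $I_{r-1}$. One of them lies in $I_r$ with probability at most $\kappa\mu_r/N\le2\kappa/Q$.

List the $N$ points by increasing norm. If $j\ge2$, the difference between the positions of the first two representatives has the same distribution as the position of the first. A layer occupies at most $M\mu_r$ consecutive positions. Hence the first two representatives lie in a common layer of $G_r$ with probability at most $\kappa M\mu_r/N\le2\kappa/M$.

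Suppose no representative lies in $I_r$, and let $\ell\in G_r$ be the one of least norm. The origin joins $\ell$. We claim that $x\in G_r$ also joins $\ell$ unless

- the atom of $x$ contains a representative, or
- the layer of $x$ contains both $\ell$ and another representative.

By $(*)$ it suffices to show $f(y)>f(\ell)$ for every other representative $y\in G_r$, where $f(y)=|y|^2-2\langle x,y\rangle$. Let $a$ be the scale of the layer of $x$. There are three cases.

- Neither $y$ nor $\ell$ is in that layer. Then $f(y)=|y|^2>|\ell|^2=f(\ell)$.
- Only $y$ is in it. Then $y$ is in a different atom from $x$, and $|\ell|\le3a/8$. So $f(y)\ge|y|(|y|-|x|/2)\ge a^2/4>f(\ell)$.
- Only $\ell$ is in it. Then $f(\ell)\le3(3a/2)^2<16a^2\le f(y)$.

This proves the claim. Counting losses only when no representative lies in $I_r$, the expected number of points of $G_r$ lost in the round is at most
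$$\kappa\mu_r+\frac{2\kappa}{M}\,M\mu_r=\frac{3\kappa}{Q}|G_r|.$$
By a union bound and Markov's inequality, the phase fails with probability at most $2\kappa T/Q+6\kappa T/Q\le\epsilon/4$.

Another application of Markov's inequality shows that, with probability at least $1-3\epsilon/4$, phase $R$ succeeds and so do at least half of the other phases. Let $\sigma_r$ be the first $r$-active round, or $\infty$ if there is none. These numbers are nondecreasing, and $\sigma_{r+1}\ge\sigma_r+T$ when phase $r$ succeeds. Thus $\sigma_R\ge1+(R-1)T/2$. At least half of the $Q\mu$ points of $G_R$ survive through round $\sigma_R+T-1\ge L$. □

**THEOREM 2.5.** *For every $\epsilon\in(0,1)$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$, $k\ge2$ and $kd^2\ln n\le\theta\le n/32$. Assume that $d\ge130\ln n$ or $k\le8\ln d$. Then there is a set of $n$ points in $\mathbb R^d$ on which, with probability at least $1-\epsilon$, recursive clustering has a cluster of at least $\theta$ points at depth at least*
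$$\frac{c\,d^2\ln(n/\theta)}{\min\{k,\ln d\}\,\ln^3d}.$$

PROOF. Set
$$\lambda=\min\{k,\lceil8\ln d\rceil\},\qquad\kappa=48\lambda,\qquad h=\lceil\lambda n/k\rceil,\qquad s=\lfloor n/h\rfloor,$$
$$M=\left\lfloor\frac d{130\ln d}\right\rfloor,\qquad Q=M^2,\qquad R=1+\left\lfloor\frac{\ln(n/(32\theta))}{\ln(Q+1)}\right\rfloor.$$
Since $h\ge n/k\ge d^2n/\theta\ge(Q+1)^R$, the set $H$ is defined. It uses at most $d/2$ dimensions.

Add $n-h$ shadows so that every hub is the base of $s$ or $s+1$ points, itself included. If $\lambda=k$ there are no shadows. Otherwise $d\ge130\ln n$, and the shadows use at most $d/2$ further dimensions.

Take $T$ and $L$ from Lemma 2.4. Since $R\ge\ln(n/\theta)/(4\ln d)$, the number $L$ is at least the claimed depth for suitable $c$. Also $L\le d^2\ln n$, so $kL\le\theta$. Finally,
$$\frac{sQ\mu}2\ge\frac12\cdot\frac n{2h}\cdot\frac{Q+1}2\cdot\frac h{2(Q+1)^R}\ge2\theta.\tag{1}$$

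Let $C_t$ be the cluster of the origin at depth $t\le L$, and let $D_t=C_t\cap H$. Suppose that $|D_t|\ge Q\mu/2$ and that each of the first $t$ steps chose a hub. By Lemma 2.2, $C_t$ consists of the points with base in $D_t$, except for at most $kL$ shadows that were chosen as representatives. By (1),
$$\theta\le s|D_t|/2\le|C_t|\le(s+1)|D_t|.\tag{2}$$
In particular $|C_t|>k$, so $C_t$ is split.

Let $j$ be the number of hubs among its representatives. If $\lambda=k$, then $j=k\le\kappa$. Otherwise, (2) and the bounds $k/(4\lambda)\le s\le k/\lambda$ show that the fraction of hubs in $C_t$ lies between $\lambda/(2k)$ and $8\lambda/k$. Hence
$$\Pr(j=0)\le e^{-\lambda/2}\le d^{-4},\qquad \Pr(j>\kappa)\le\binom k\kappa\Big(\frac{8\lambda}k\Big)^{\kappa}\le(e/6)^\kappa\le d^{-4}.$$
In this case $L\le d^3$, so these probabilities total at most $2/d\le\epsilon/4$ over $L$ steps.

Given the past and $j$, the hub representatives are a uniform $j$-subset of $D_t$. So $(D_t)$ follows a $\kappa$-process until $j\notin[1,\kappa]$ or $|D_t|<Q\mu/2$. From that moment, continue the $\kappa$-process with $j=1$, which leaves its set unchanged. By Lemma 2.4, with probability at least $1-\epsilon$ neither interruption occurs and $|D_L|\ge Q\mu/2$. Then (2) gives $|C_L|\ge\theta$. □

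**Remark.** The square in $d^2$ comes from two factors of about $1/M$. A step rarely splits a layer, and when it does, it affects only one of the $M$ layers.

### 2.4 Recursive clustering: the upper bound

**THEOREM 2.6.** *Let $d,k\ge2$. On any set of $n$ points in $\mathbb R^d$, with probability at least $1-1/n$, recursive clustering has height*
$$O\big((d^2\sqrt{\ln k}+d\ln d\,\ln k)\ln n\big).$$
*For $d\ge\ln k$ this is $O(d^2\sqrt{\ln k}\,\ln n)$.*

We show that a cluster that stays large for too long is likely to contain a long sequence of the following kind.

#### 2.4.1 A geometric obstruction

**LEMMA 2.7.** *Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct. Suppose that $|x_l-x_i|\le|x_l-x_j|$ whenever $i<j$, $i<l$ and $j\ne l$. Then $m<500d$.*

Up to reversing the order, the sequences of [6] satisfy this inequality without the restriction $i<l$.

PROOF. Translate so that $x_1=0$. For $j\ge2$ put
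$$\rho_j=|x_j-x_{j-1}|,\qquad u_j=(x_j-x_{j-1})/\rho_j,\qquad y_j=x_j/\rho_j.$$
The hypothesis gives $\rho_j\le\rho_{j+1}$ and $|y_j|\le1$. For $2\le j<l$ it also gives
$$g_j(l):=|x_l-x_j|^2-|x_l-x_{j-1}|^2\ge0.$$
For $2\le J<l$, telescoping yields
$$0\le\sum_{j=2}^Jg_j(l)=|x_J|^2-2\langle x_l,x_J\rangle.\tag{3}$$
In particular $\langle y_l,y_J\rangle\le\rho_J/(2\rho_l)$.

Let *block* $\beta$ consist of the indices $j$ with $2^\beta\le\rho_j<2^{\beta+1}$. For a nonempty block, let $z_\beta=y_J$, where $J$ is its last index. Then $\langle z_\beta,z_{\beta'}\rangle\le2^{-|\beta-\beta'|}$. It follows that $|\sum c_\beta z_\beta|^2\le3\sum c_\beta^2$ for nonnegative coefficients. Separating positive and negative parts gives the same inequality for all real coefficients, with $6$ in place of $3$. By duality,
$$\sum_\beta\langle y,z_\beta\rangle^2\le6\qquad\text{whenever }|y|\le1.\tag{4}$$

Put $\gamma_j(l)=g_j(l)/(\rho_j\rho_l)$, and let $l$ lie in block $\alpha$. By (3), the sum of $\gamma_j(l)$ over a block $\beta<\alpha$ with last index $J$ is at most
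$$\frac{2(|x_J|^2-2\langle x_l,x_J\rangle)}{\rho_J\rho_l}\le2\cdot2^{\beta+1-\alpha}+4|\langle y_l,z_\beta\rangle|.$$
The same estimate with $J=l-1$ bounds the sum over the indices $j<l$ of block $\alpha$ by $6$. All terms are nonnegative, so (4) gives
$$\sum_{j<l}\gamma_j(l)^2\le36+8\cdot\tfrac43+32\cdot6<240.$$

For $j\le l-2$ we have $g_j(l-1)-g_j(l)=2\rho_j\rho_l\langle u_j,u_l\rangle$. Therefore $2|\langle u_j,u_l\rangle|\le\max\{\gamma_j(l),\gamma_j(l-1)\}$, and
$$\sum_{j\le l-2}\langle u_j,u_l\rangle^2\le120.$$

Let $A$ be the Gram matrix of the $m'=\lfloor m/2\rfloor$ unit vectors $u_j$ with $j$ even. Then $\operatorname{tr}A=m'$ and $\operatorname{tr}A^2\le241m'$. The standard inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\operatorname{tr}A^2$ gives $m'\le241d$. □

#### 2.4.2 The front of a cluster

Fix $z\in S$. Order $S$ by increasing distance from $z$, breaking ties as the algorithm does, and write $\prec$ for this order. The point $z$ always joins the $\prec$-first representative.

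Let $C_0$ be a cluster of size $N$ containing $z$, and let $C_t$ be the cluster of $z$ found $t$ levels below it. The sequence stays constant once it reaches a leaf. Fix a horizon $T$ and put
$$m=1000d,\qquad g=\lceil N/(4k)\rceil.$$
The *front* $F_t$ consists of the first $\min\{g,|C_t|\}$ points of $C_t$. A point that enters the front stays there until it leaves the cluster.

For $w\in C_t$, let $q_t(w)$ be the probability, given the past, that $w\notin C_{t+1}$. Set $q_t(w)=0$ for $w\notin C_t$, and define
$$\Lambda_s(w)=\sum_{t=s}^{T-1}q_t(w).$$
Given the history up to time $s$,
$$\mathbb E\,e^{\Lambda_s(w)/2}\le2.\tag{5}$$
This follows by backward induction on $s$, because $e^{q/2}\big(q+2(1-q)\big)\le2$ for $q\in[0,1]$.

Finally, let $B(w,a)=\{b\in S:a\prec b,\ |w-b|<|w-a|\}$.

**LEMMA 2.8.** *If $|C_t|>\max\{N/2,k\}$ and $w\in C_t$, then*
$$q_t(w)\ge\frac1{72g}\sum_{a\in F_t}\min\Big\{1,\frac{|B(w,a)\cap C_t|}g\Big\}.$$

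PROOF. A given $a\in F_t$ is the first representative with probability at least
$$\frac k{|C_t|}\Big(1-\frac{(g-1)(k-1)}{|C_t|-1}\Big)\ge\frac k{2N}\ge\frac1{8g}.$$
Given this event, the other $k-1$ representatives form a uniform subset of the points after $a$. Write $x=|B(w,a)\cap C_t|/g$. Since $(k-1)/N\ge1/(8g)$, one of them lies in $B(w,a)$ with probability at least $1-e^{-x/8}\ge\min\{1,x\}/9$. If so, $z$ joins $a$ and $w$ does not. The events for different $a$ are disjoint. □

The next lemma holds for each individual outcome of the process, so the set $V$ may depend on the whole outcome.

**LEMMA 2.9.** *Suppose $|C_T|>\max\{N/2,k\}$. Let $V$ be a set of points, each of which lies in $F_t$ for at least $r\ge1$ values of $t\in[s,T)$. If the average of $\Lambda_s$ over $V$ is at most $K$, then*
$$\frac{|V|}g\le\max\Big\{\frac mg,\ \frac{288mK}r,\ 17m\sqrt{\frac Kr}\Big\}.$$

PROOF. For $x\in V$, let $e(x)$ be its first time in the front from time $s$ on. It stays in the front throughout $[e(x),e(x)+r)\subseteq[s,T)$.

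If $a\prec b$ are in $V$, then $e(a)\le e(b)$. Otherwise $a$ would be in the cluster at time $e(b)$, ahead of a point of the front, without being in the front. Hence all points of $V$ after $a$ remain in the cluster throughout $[e(a),e(a)+r)$.

Summing Lemma 2.8 over time and over $w\in V$ now gives
$$\sum_{\substack{a,w\in V\\ a\prec w}}\min\Big\{1,\frac{|B(w,a)\cap V|}g\Big\}\le\phi|V|,\qquad\text{where }\phi=\frac{72gK}r.$$

Call a pair $a\prec w$ of $V$ *heavy* if $|B(w,a)\cap V|\ge g$. Call $(a,w,b)$ a *bad triple* if $a\prec w$ is a pair of $V$ that is not heavy and $b\in(B(w,a)\cap V)\setminus\{w\}$. There are at most $\phi|V|$ heavy pairs and at most $\phi g|V|$ bad triples.

Suppose the conclusion fails. Then $p=m/|V|$ satisfies $p<1$, $p\phi<1/4$ and $p^2\phi g<1/4$. Keep each point of $V$ independently with probability $p$, and then delete one point from each heavy pair and each bad triple that was kept. The expected number of points left is at least
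$$m(1-p\phi-p^2\phi g)>500d.$$
Listed in the order $\prec$, these points satisfy the hypothesis of Lemma 2.7, a contradiction. □

#### 2.4.3 Height of the tree

PROOF OF THEOREM 2.6. Put $r_0=11000m^2$ and $K=2\ln(64k)$. Let $T$ be the least integer with
$$T/4>r_0+288mK(1+\ln r_0)+34m\sqrt{Kr_0}.\tag{6}$$
Then $T=O(d^2\sqrt{\ln k}+d\ln d\,\ln k)$. We claim that
$$\Pr\big(|C_T|>\max\{N/2,k\}\big)\le1/4.\tag{7}$$

If $g\le2m$, then $N\le8mk$. Every step removes at least $k/2$ points and $T\ge8m$, so the event in (7) is impossible. Assume from now on that $g>2m$. Then $N/2\ge g$, so on that event every front has exactly $g$ points.

Call a time $s\in[0,T)$ *good* if $\sum_{w\in F_s}e^{\Lambda_s(w)/2}\le32g$. By (5), each time is good with probability at least $15/16$. By Markov's inequality, each of the following events has probability at least $7/8$:

(a) At least $T/2$ times are good.

(b) $\sum_{w\in C_0}e^{\Lambda_0(w)/2}\le16N$.

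To prove (7), we show that (a), (b) and $|C_T|>\max\{N/2,k\}$ cannot all hold. Suppose that they do.

*The front changes quickly.* Let $U_s=F_s\cap F_{s+r_0-1}$ if $s+r_0\le T$, and let $U_s=\emptyset$ otherwise. Suppose that $s$ is good and $|U_s|\ge g/2$. By Jensen's inequality, the average of $\Lambda_s$ over $U_s$ is at most $2\ln64<9$. Lemma 2.9, with $r=r_0$ and average at most $9$, gives $|U_s|<g/2$, a contradiction. So $|U_s|<g/2$ at every good time. By (a), there are at least $gT/4$ pairs $(x,s)$ with $x\in F_s\setminus U_s$.

Let $r(x)$ be the number of times in $[0,T)$ at which $x$ is in the front, and put $V_r=\{x:r(x)\ge r\}$. If $x\in F_s\setminus U_s$, then $s$ is among the last $r_0$ of these times. Therefore
$$\frac{gT}4\le\sum_x\min\{r(x),r_0\}=\sum_{r=1}^{r_0}|V_r|.\tag{8}$$

*Few points pass through the front.* Suppose $|V_r|\ge g$. Since $16N\le64kg$, event (b) and Jensen's inequality bound the average of $\Lambda_0$ over $V_r$ by $K$. Lemma 2.9 then gives
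$$|V_r|/g\le1+288mK/r+17m\sqrt{K/r}.$$
This also holds trivially when $|V_r|<g$. Summing over $r\le r_0$ and using (8) contradicts (6), which proves (7).

Whatever the past, each block of $T$ levels therefore halves the cluster of $z$ or reaches a leaf with probability at least $3/4$. By a Chernoff bound, $z$ reaches a leaf within $O(\ln n)$ blocks except with probability $n^{-2}$. A union bound over $z$ completes the proof. □

**COROLLARY 2.10.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $2\le k<n$,*
$$\frac{c\,\min\{d^2,n/k\}}{\ln^5n}\le\mathcal H(n,k,d)\le C\,\min\{d^2,n/k\}\,\ln^2n.$$

PROOF. The upper bound follows from Theorem 2.6 (viewing a line as a subset of the plane) and the fact that the height never exceeds $2n/k$.

For the lower bound, put $d'=\min\{d,\lfloor\sqrt{n/(32k\ln n)}\rfloor\}$, and let $d_0$ be the constant of Theorem 2.5 for $\epsilon=1/2$. If $d'\ge\max\{d_0,130\ln n\}$, apply that theorem in dimension $d'$ with $\theta=n/32$. Otherwise $\min\{d^2,n/k\}=O(\ln^3n)$, and it suffices that the height is at least $1$. □
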